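\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\Large\bf Cross-Arm Multiple Robustness in Weighted Estimation\\ of Average Treatment Effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the outcomes of a randomized clinical trial (RCT) are missing at random, estimation of the average treatment effect (ATE) usually rests on working models. The empirical likelihood weighted estimator of Tan, Wen, Liang and Yan is consistent if every arm has a correct missingness model or a correct outcome model, and efficient if every arm has both. In this paper, we also admit models for the differences between arms. For any number of arms and any treatment contrast, we determine exactly which sets of correct models permit uniformly consistent estimation. One weighted estimator covers all of these sets. It is uniformly asymptotically normal on their union, and it attains the semiparametric efficiency bound at every law in the union. Furthermore, when all models are wrong, its mean squared error is at most of order $N^{-1}+B^2$, where $B$ is an explicit function of the within-arm and between-arm modeling errors. The quantity $B$ never exceeds the usual doubly robust product of errors, and it can vanish while that product stays of order one. We prove that this rate is minimax for every configuration of errors, and that the estimator also attains the exact local minimax constant. No rank condition on the constraints is required.
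\end{abstract}

\section{Introduction}

Randomization makes the arms of an RCT comparable, but the subjects whose outcomes are eventually observed need not represent their arms. Under the missing at random (MAR) mechanism, the resulting bias can be removed by modeling either the response probability or the outcome regression. Augmented inverse probability weighting \cite{rrz} needs only one of these two models to be correct. Qin and Zhang \cite{qz} obtained this double robustness from empirical likelihood (EL) weights. Han and Wang \cite{hw} and Chan and Yam \cite{cy} allowed several working models of each type.

Tan et al.\ \cite{tan} developed this approach for two-arm RCTs by calibrating the respondents of each arm to the entire sample. Their empirical likelihood weighted (ELW) estimator is consistent if each arm has at least one correct model (their Theorem 5). It is asymptotically normal if both arms have a correct missingness model (their Theorem 6), and efficient if both arms have correct models of both types (their Theorem 8).

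A quantitative theory has been developed for working models that are only approximately correct. The bias of double machine learning is bounded by the product of the two nuisance errors, summed over the arms \cite{dml}. In the structure-agnostic framework of Balakrishnan et al.\ \cite{bkw}, Jin and Syrgkanis \cite{js} proved that the product rate is optimal when those errors are all that is known. More recently, Gu et al.\ \cite{gycf}, Gu \cite{gu} and Hu and Simchi-Levi \cite{hs} obtained sharper rates, mainly for partial linear models, by separating the approximation error of a function class from its stochastic error. These results measure the error of each nuisance function by itself.

In a trial, however, the differences between arms are often much simpler than the arms themselves. Dropout may depend on prognosis in a complicated way that is common to all arms of a blinded study. Likewise, a complicated outcome regression may come with a simple treatment effect. That such structure can be useful goes back to Robins et al.\ \cite{rmn}. The closest result to ours is due to Chen et al.\ \cite{ccy}, who studied the generalization of an ATE to a target population. They proved that entropy balancing \cite{hain,zp} is consistent when both the log odds of treatment and the conditional treatment effect are linear in the balanced functions. Taking the respondents as their source sample gives a cross-arm consistency result for two-arm trials. Chattopadhyay et al.\ \cite{ccz} gave arm-wise conditions for related weights. Restrictions linking the density ratios of several groups have also been used to gain robustness in difference-in-differences designs \cite{anyone}. To our knowledge, neither the full extent of cross-arm robustness nor the optimal error when it holds only approximately has been determined.

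In this article, we settle both questions for a fixed number of working models. First, Theorem \ref{mr} gives a necessary and sufficient condition on the set of correct models. The condition is strictly weaker than the consistency condition of Tan et al., yet it yields their efficiency conclusion together with uniformly valid confidence intervals. Second, Theorems \ref{risk} and \ref{minimax} replace the product of errors by a quantity $B$ that is never larger, and show that $B$ is optimal. The estimator does not need to know which models are correct or how large their errors are.

Our estimator differs from the ELW estimator in three main ways. All arms use the same constraints. The weights come from exponential tilting \cite{ks}, another member of the generalized EL family. Finally, the constraints are imposed within blocks of subjects in which nobody has high leverage. The blocks are found by adapting the outlier removal argument of Dunagan and Vempala \cite{dv}, and they allow arbitrary bounded working functions, however collinear. Our lower bounds use a random-sign construction in the tradition of Robins and Ritov \cite{rr}.

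Section \ref{sec:method} presents the estimator and its properties. Section \ref{sec:opt} describes the computation. Section \ref{sec:ex} gives examples, including one where the ELW estimator is inconsistent and ours is efficient. Section \ref{sec:concl} concludes. The supplementary material contains all proofs.

\section{Proposed Methodology}\label{sec:method}

We define the estimator and bound its error in Section \ref{sec:mis}. We characterize its multiple robustness in Section \ref{sec:mr}, and show its optimality under misspecification in Section \ref{sec:minimax}.

\subsection{RCTs with missing outcomes}\label{sec:mis}

Consider a trial with arms $0,\ldots,K-1$. The assignment $W$ is independent of the covariates $X\in\R^l$ and of the potential outcomes, with $P(W=k)=\delta_k$. Let $R$ indicate that the outcome $Y$ is observed, and assume MAR, i.e., $P(R=1\mid Y,X,W)=P(R=1\mid X,W)$. We observe $N\ge4$ independent copies of $(X,W,R,RY)$ with law $P$. Put
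\[
D_k=R\,1\{W=k\},\qquad \pi_k(x)=P(D_k=1\mid X=x),\qquad g_k(x)=E(Y\mid D_k=1,X=x),
\]
and $\ell_k=\log\pi_k$. Thus $\pi_k$ is $\delta_k$ times the response probability. For a fixed nonzero vector $c$, the target is
\[
\theta=E\{\tau(X)\},\qquad \tau=\sum_kc_kg_k .
\]
The ATE corresponds to $K=2$ and $(c_0,c_1)=(-1,1)$. The efficient influence function and the semiparametric efficiency bound are
\[
\varphi=\tau(X)-\theta+\sum_kc_k\frac{D_k}{\pi_k(X)}\{Y-g_k(X)\},\qquad \sigma_P^2=E\varphi^2 .
\]
For the ATE these are the quantities in Theorem 7 of Tan et al.\ \cite{tan}. Efficiency below always refers to this bound.

We collect the working functions of all arms in a vector $U(x)\in\R^d$, $d\ge1$, called the dictionary. It is nonrandom until Section \ref{sec:mr}, and it may change with $N$. For constants $\kappa\in(0,1)$ and $L\ge1$, we use the following conditions, where $|\cdot|$ is the Euclidean norm.
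\begin{itemize}
\item[(C1)] $|U|\le L$, and for each arm $\pi_k(X)\ge\kappa$ and $E(Y^4\mid X,D_k=1)\le L^4$.
\item[(C2)] For each arm, $\var(Y\mid X,D_k=1)\ge\kappa$.
\end{itemize}
The quantities $K,c,d,\kappa,L$ are fixed, and $C$ denotes a positive constant that depends only on them. The estimator uses neither $\kappa$ nor $L$.

Divide the subjects by their indices into $G=\lceil N^{1/5}\rceil$ groups of size $n=\lfloor N/G\rfloor$, leaving out fewer than $G$ subjects. Stratify each group by a Borel partition $\mathcal A_N$ of $\R^l$ with at most $N^{1/15}$ cells. These partitions are nonrandom and nested, and together they generate the Borel $\sigma$-field; slowly refined dyadic grids will do. Algorithm 1 in Section \ref{sec:opt} splits each stratum into blocks, using the covariates only. For each block $A$ it also returns a subspace $V_A\subset\R^A$. This is the span of the constant and the components of $U$, with nearly constant directions deleted.

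For each block $A$ and arm $k$, let the weights $\hat w_{ik}>0$ of the respondents minimize
\begin{equation}\label{primal}
\sum_{i\in A}D_{ik}w_i\log w_i\qquad\text{subject to}\qquad
\sum_{i\in A}D_{ik}w_iv_i=\sum_{i\in A}v_i\quad\text{for all }v\in V_A .
\end{equation}
If no positive weights satisfy the constraints, give these respondents equal weights with sum $|A|$. If there is no respondent, the block contributes zero for that arm. Our estimator and its standard error $\hat s$ are defined by
\[
\hat\theta^{(t)}=\frac1n\sum_{i\in\text{group }t}\ \sum_kc_kD_{ik}\hat w_{ik}Y_i,\qquad
\hat\theta=\frac1G\sum_{t=1}^G\hat\theta^{(t)},\qquad
\hat s^2=\frac{\sum_{t=1}^G(\hat\theta^{(t)}-\hat\theta)^2}{G(G-1)} .
\]
This is the between-group standard error used by Ibragimov and M\"uller \cite{im}. The weights do not involve the outcomes that they multiply.

To describe the error, we add an index $*$ for the entire sample and set $\ell_*=g_*=0$. With $\|\cdot\|$ the $L_2(P)$ norm, define
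\[
\operatorname{err}(f)=\min_{\gamma_0\in\R,\ |\gamma|\le L}\|f-\gamma_0-\gamma^\top U\|,\qquad
a_{jk}=\operatorname{err}(\ell_j-\ell_k),\qquad b_{jk}=\operatorname{err}(g_j-g_k),
\]
for distinct $j,k\in\{0,\ldots,K-1,*\}$. Here $a_{k*}$ and $b_{k*}$ are the usual errors for arm $k$, and the other entries are between-arm errors. For nonnegative symmetric arrays $\alpha,\beta$, let
\begin{equation}\label{B}
B(\alpha,\beta)=\max\Big\{\sum_kc_k\,u_k^\top v_k:\ u_*=v_*=0,\ |u_j-u_k|\le\alpha_{jk},\ |v_j-v_k|\le\beta_{jk}\ \text{for all }j\ne k\Big\},
\end{equation}
where $u_k,v_k\in\R^{2K}$. This is a semidefinite program in the Gram matrix of the vectors. We write $B_P=B(a,b)$.

\begin{thm}\label{risk}
Under (C1),
\[
|E\hat\theta-\theta|\le C(B_P+N^{-3/5}),\qquad E(\hat\theta-\theta)^2\le C(N^{-1}+B_P^2).
\]
\end{thm}

Dropping the between-arm constraints in (\ref{B}) gives $B_P\le\sum_k|c_k|a_{k*}b_{k*}$, which is the doubly robust product of errors. The next theorem shows that inference only requires $B_P$ to be negligible.

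\begin{thm}\label{clt}
Let $\epsilon_N\to0$, and consider pairs $(P,U)$ that satisfy (C1) and $B_P\le\epsilon_NN^{-1/2}$.

i) Uniformly over the pairs that also satisfy (C2), the distribution function of $(\hat\theta-\theta)/\hat s$ converges to the standard normal one.

ii) For fixed $P$, uniformly over $U$,
\[
N\,E\Big(\hat\theta-\theta-\frac1N\sum_{i=1}^N\varphi_i\Big)^2\to0,
\]
and $N\hat s^2\to\sigma_P^2$ in probability. Thus $\hat\theta$ attains the semiparametric efficiency bound.
\end{thm}

Without missing outcomes every $\ell_k$ is constant. Then $B_P=0$, and both theorems apply whatever the outcome models are.

\subsection{Multiple robustness}\label{sec:mr}

For each pair $j\ne k$ in $\{0,\ldots,K-1,*\}$, we postulate finitely many working models, possibly none, for $\ell_j-\ell_k$ and for $g_j-g_k$. The pairs $\{k,*\}$ carry the missingness and outcome models of Tan et al. For two actual arms, $\ell_j-\ell_k$ is the log odds of arm $j$ against arm $k$ among respondents, and $g_j-g_k$ is a conditional treatment effect. We allow two types of model.
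\begin{itemize}
\item A \emph{linear} model is $\gamma_0+\gamma^\top\psi(x)$, with $\psi$ bounded, $\gamma$ in a bounded set and $\gamma_0$ free. We put $\psi$ in the dictionary. No fitting is needed.
\item A \emph{smooth} model is $f(x;\gamma)$, with $\gamma$ in a compact convex set, such that $f$ and its first two derivatives in $\gamma$ are uniformly bounded. We compute an estimate $\hat\gamma$ in that set from a pilot sample of $\lceil N^{3/4}\rceil$ subjects. We put $f(x;\hat\gamma)$ and $\partial_\gamma f(x;\hat\gamma)$ in the dictionary. Derivative constraints were used earlier by Han \cite{han}.
\end{itemize}
Models for conditional treatment effects are taken to be linear. If there is a pilot sample, $\hat\theta$ is computed from the other subjects. We take $L$ large enough for the stated bounds on the models, and assume the following.
\begin{itemize}
\item[(C3)] If a smooth model is correct with parameter $\gamma^\circ$, then $\hat\gamma-\gamma^\circ=o_P(N^{-1/4})$.
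\end{itemize}
A regular parametric fit on the pilot sample has error $O_P(N^{-3/8})$, so it satisfies (C3). The fits of incorrect models need not converge.

A \emph{pattern} is a pair of graphs $(\mathcal E_\pi,\mathcal E_g)$ on $\{0,\ldots,K-1,*\}$. A law \emph{follows} the pattern if $\ell_j-\ell_k$ has a correct model for every edge $\{j,k\}$ of $\mathcal E_\pi$, and $g_j-g_k$ has a correct model for every edge of $\mathcal E_g$. We call the pattern \emph{admissible} if
\begin{equation}\label{adm}
\sum_{k\in I\cap I'}c_k=0
\end{equation}
whenever $I$ is a connected component of $\mathcal E_\pi$, $I'$ is a connected component of $\mathcal E_g$, and neither contains $*$. For the lower bounds, we call a law \emph{interior} if $X$ has no atoms, $|Y|\le L$, and each arm has $2\kappa\le\pi_k\le\delta_k-\kappa$ and $\var(Y\mid X,D_k=1)\ge2\kappa$.

\begin{thm}\label{mr}
i) Let $\mathcal P$ be a set of laws on which (C1)--(C3) hold uniformly. Suppose that each law in $\mathcal P$ follows some admissible pattern, which may depend on the law. Then, uniformly over $\mathcal P$, $\hat\theta-\theta=O_P(N^{-1/2})$ and $(\hat\theta-\theta)/\hat s$ is asymptotically standard normal. At every $P\in\mathcal P$, $\hat\theta$ is asymptotically linear with the efficient influence function $\varphi$.

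ii) Suppose that a pattern is not admissible and is followed by some interior law. Then no estimator of $\theta$ is uniformly consistent over the laws that follow this pattern and satisfy (C1) and (C2). This remains so if the true parameters of the correct smooth models on its edges are known.
\end{thm}

The consistency condition of Tan et al.\ says that every arm is adjacent to $*$ in at least one of the two graphs. All intersections in (\ref{adm}) are then empty, so the pattern is admissible. For the ATE, the admissible patterns are exactly those in which every arm is connected to $*$ in at least one graph, or the two arms are connected to each other in both graphs. The latter case corresponds to the condition of Chen et al.\ \cite{ccy}, and it allows all four arm-specific functions to be misspecified. By part ii), no further pattern can be added.

\subsection{Optimality under misspecification}\label{sec:minimax}

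Fix the allocation probabilities, and suppose that $\delta_k\ge3\kappa$ for all $k$. Given a dictionary with $|U|\le L$, let $\mathcal M(\alpha,\beta)$ be the set of trial laws that satisfy (C1), $a\le\alpha$ and $b\le\beta$, entry by entry.

\begin{thm}\label{minimax}
i) For every such dictionary and all arrays $\alpha,\beta$ with entries in $[0,1]$,
\[
\frac{N^{-1}+B(\alpha,\beta)^2}{C}\le\inf_{\tilde\theta}\sup_{\mathcal M(\alpha,\beta)}E(\tilde\theta-\theta)^2
\le\sup_{\mathcal M(\alpha,\beta)}E(\hat\theta-\theta)^2\le C\{N^{-1}+B(\alpha,\beta)^2\},
\]
where the infimum is over all estimators.

ii) Fix a dictionary and an interior law $Q$ at which $a=b=0$. Let $\rho_N\to0$, and let $\alpha,\beta$ depend on $N$ so that every entry is $o(\rho_N)$ and is of larger order than $N^{-1/2}$. Put
$\mathcal M_N=\{P\in\mathcal M(\alpha,\beta):|\log(dP/dQ)|\le\rho_N\}$.
Then the minimax mean squared error over $\mathcal M_N$ and the maximal mean squared error of $\hat\theta$ over $\mathcal M_N$ both equal
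\[
\{1+o(1)\}\Big\{\frac{\sigma_Q^2}{N}+B(\alpha,\beta)^2\Big\}.
\]
\end{thm}

For two arms, the rate has a closed form. Replacing each entry of $\alpha$ or $\beta$ by the length of the shortest path between its indices does not change $B$. We may therefore assume that both arrays satisfy the triangle inequality.

\begin{thm}\label{two}
For the ATE, let $\alpha$ and $\beta$ satisfy the triangle inequality. Put $\alpha_{\max}=\max(\alpha_{1*},\alpha_{0*})$ and $\beta_{\max}=\max(\beta_{1*},\beta_{0*})$. Then
\[
B(\alpha,\beta)\le\min\{\alpha_{1*}\beta_{1*}+\alpha_{0*}\beta_{0*},\ \alpha_{10}\beta_{\max}+\alpha_{\max}\beta_{10}\}\le4B(\alpha,\beta).
\]
\end{thm}

The dictionary may also consist of bounded machine learning fits. One can train them on half of the sample, compute $\hat\theta$ on the other half, exchange the halves and average. Applying Theorems \ref{risk} and \ref{clt}\,ii) conditionally to each half shows that the average has mean squared error at most $C(N^{-1}+EB_P^2)$, and that it is efficient if $B_P=o_P(N^{-1/2})$.

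\section{Optimization Details}\label{sec:opt}

\subsection{Numerical implementation}

Write $U_i=U(X_i)$. For a set $A$ of subjects, let $\bar U_A$ be the mean of the $U_i$ over $A$, and define
\[
\Sigma_A=\sum_{i\in A}(U_i-\bar U_A)(U_i-\bar U_A)^\top,\qquad
h_i(A)=(U_i-\bar U_A)^\top(\Sigma_A+n^{-2}I_d)^{-1}(U_i-\bar U_A).
\]

\medskip
\noindent\textbf{Algorithm 1} (construction of the blocks)

\noindent Step 0. Let $S$ be the set of subjects in one nonempty stratum of one group.

\noindent Step 1. Set $A=S$.

\noindent Step 2. If $h_i(A)>30d/|A|$ for some $i\in A$, delete the first such $i$ from $A$ and repeat Step 2.

\noindent Step 3. Report the block $A$. Let $V_A$ consist of the vectors $\{\gamma_0+\gamma^\top(U_i-\bar U_A)\}_{i\in A}$, where $\gamma_0\in\R$ and $\gamma$ lies in the span of the eigenvectors of $\Sigma_A$ with eigenvalue at least $n^{-2}$.

\noindent Step 4. Replace $S$ by $S\setminus A$. If $S$ is not empty, go to Step 1.
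\medskip

A subject deleted in Step 2 is placed in a later block. A stratum without high leverage points remains a single block. Given the blocks, (\ref{primal}) is solved through its convex dual, which minimizes $\sum_{i\in A}(D_{ik}e^{v_i}-v_i)$ over $v\in V_A$. This problem has at most $d+1$ variables, and a minimizer $\hat v$ gives $\hat w_{ik}=e^{\hat v_i}$.

\subsection{Convex hull constraint problem}

Calibration constraints can be infeasible when a few subjects determine a direction of the dictionary. The following theorem shows that a small number of blocks suffices to rule out such directions. For $v\in\R^A$, write $\|v\|_A^2=|A|^{-1}\sum_{i\in A}v_i^2$.

\begin{thm}\label{blocks}
If $|U|\le L$, Algorithm 1 produces at most $1+(1+n^3L^2)^{1/30}\log n$ blocks from each stratum. In each block $A$, the following hold with $\zeta^2=60d+1$:

i) $\|v\|_\infty\le\zeta\|v\|_A$ for all $v\in V_A$;

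ii) every vector $(\gamma_0+\gamma^\top U_i)_{i\in A}$ is within $|\gamma|/n$ of $V_A$ in the maximum norm.
\end{thm}

In particular, the number $J$ of blocks in a group satisfies
\begin{equation}\label{J}
J/n\le CN^{1/15}n^{-9/10}\log n\le CN^{-3/5}.
\end{equation}
Lemma \ref{expand} in the supplementary material shows that, given the covariates, (\ref{primal}) is infeasible with probability at most $C|A|^{-4}$. Hence the expected fraction of subjects in infeasible blocks is at most $CN^{-3/5}$.

\section{Examples}\label{sec:ex}

We compare the methods through exact calculations.

\medskip\noindent\textbf{Example 1.}
Let $X=(X_1,X_2)$ be uniform on $\{-1,1\}^2$, and let both arms have response probability $(1+X_1/3)(1+X_2/3)/2$. With $q=(X_1-1/3)(X_2-1/3)$, take $g_0=X_2+q$ and $g_1=X_1+X_2+q$, and add standard normal errors. The ATE is zero. Use a constant missingness model, whose constraint is vacuous, and outcome models linear in $X$.

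Among respondents, $X_1$ and $X_2$ are independent with mean $1/3$, so $q$ is orthogonal to $1$, $X_1$ and $X_2$. The least squares fits therefore converge to $X_2$ in arm 0 and to $X_1+X_2$ in arm 1. In arm 0, the limiting ELW weights depend only on $X_2$ and give it mean zero. The weighted mean of $g_0$ is then zero. In arm 1, the limiting weights are proportional to $\{1+0.3(X_1+X_2)\}^{-1}$. They put mass $5/18$ on each of $\pm(1,1)$ and mass $2/9$ on each of $\pm(1,-1)$, so the weighted mean of $g_1$ is $2/9$. Thus the ELW estimator converges to $2/9$.

With $U=X$ we have $a_{10}=b_{10}=0$. Hence $B_P=0$ and $\hat\theta$ is efficient. Its confidence interval is moreover uniformly valid over all common response probabilities and all $g_0$ allowed by (C1) and (C2), with $g_1-g_0=X_1$. These functions may depend on any number of further covariates.

\medskip\noindent\textbf{Example 2.}
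In a two-arm trial, suppose that the four within-arm errors are of order $N^{-1/8}$ and the two between-arm errors are of order $N^{-2/5}$. The doubly robust product is of order $N^{-1/4}$, which is too large for inference. Theorem \ref{two} gives $B_P=O(N^{-21/40})$, so Theorem \ref{clt} applies.

\medskip\noindent\textbf{Example 3.}
Consider the interaction contrast in a $2\times2$ factorial trial, with coefficients $(1,-1,-1,1)$ on the arms $11,10,01,00$. Suppose that the second factor does not affect missingness and that no arm-specific model is correct. The components of $\mathcal E_\pi$ other than $\{*\}$ are $\{11,10\}$ and $\{01,00\}$. Correct models for the effect of the second factor at both levels of the first make the pattern admissible. If only the two effects of the first factor are correctly modeled, every intersection in (\ref{adm}) is a single arm. Uniformly consistent estimation is then impossible, although the number of correct models is the same.

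\section{Conclusion}\label{sec:concl}

We have characterized the multiple robustness that is attainable in a randomized trial with missing outcomes when working models may describe single arms or differences between arms. One weighted estimator is efficient under every admissible pattern, and it is minimax optimal in rate when the models are only approximately correct.

The results assume a bounded dictionary of fixed dimension and response probabilities bounded away from zero. They do not address the cost of searching large function classes, which is the subject of \cite{gycf,gu,hs}. The constants in our proofs grow exponentially with $d$, and the group sizes and the leverage threshold were chosen for the proofs. We have not studied finite-sample performance by simulation.

\begin{thebibliography}{99}\small
\bibitem{rrz} J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
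\bibitem{qz} J. Qin and B. Zhang. Empirical-likelihood-based inference in missing response problems and its application in observational studies. \emph{J. R. Stat. Soc. B}, 69, 2007.
\bibitem{hw} P. Han and L. Wang. Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100, 2013.
\bibitem{cy} K. C. G. Chan and S. C. P. Yam. Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statist. Sci.}, 29, 2014.
\bibitem{tan} Y. Tan, X. Wen, W. Liang and Y. Yan. Empirical likelihood weighted estimation of average treatment effects. arXiv preprint, August 2020.
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21, 2018.
\bibitem{bkw} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.
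\bibitem{js} J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
\bibitem{gycf} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem{gu} Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem{hs} H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
\bibitem{rmn} J. M. Robins, S. D. Mark and W. K. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48, 1992.
\bibitem{ccy} R. Chen, G. Chen and M. Yu. Entropy balancing for causal generalization with target sample summary information. \emph{Biometrics}, 79, 2023. arXiv:2201.08012.
\bibitem{hain} J. Hainmueller. Entropy balancing for causal effects. \emph{Political Analysis}, 20, 2012.
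\bibitem{zp} Q. Zhao and D. Percival. Entropy balancing is doubly robust. \emph{J. Causal Inference}, 5, 2017.
\bibitem{ccz} A. Chattopadhyay, E. R. Cohn and J. R. Zubizarreta. One-step weighting to generalize and transport treatment effect estimates to a target population. arXiv:2203.08701, 2022.
\bibitem{anyone} Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778, 2026.
\bibitem{ks} Y. Kitamura and M. Stutzer. An information-theoretic alternative to generalized method of moments estimation. \emph{Econometrica}, 65, 1997.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 68, 2004.
\bibitem{rr} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 1997.
\bibitem{im} R. Ibragimov and U. K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28, 2010.
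\bibitem{han} P. Han. A further study of the multiply robust estimator in missing data analysis. \emph{J. Statist. Plann. Inference}, 148, 2014.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

For a random variable $Z$, write $\|Z\|_r=(E|Z|^r)^{1/r}$. On a block $A$, $\ave$ denotes the average over $A$, and $\langle\cdot,\cdot\rangle_A$ and $\dist_A$ are the inner product and distance belonging to $\|\cdot\|_A$. Functions of $X$ are identified with their vectors of sample values, and operations on vectors act coordinatewise. We repeatedly use the following consequence of the Marcinkiewicz--Zygmund inequality: for $r\ge2$ and independent centered $Z_i$, $\|\sum_iZ_i\|_r\le C_r(\sum_i\|Z_i\|_r^2)^{1/2}$.

\section{Proof of Theorem \ref{blocks}}

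Suppose that Step 2 deletes $i$ from $A$. Then $|A|\ge2$, since a singleton has $h_i=0$, and
\[
\Sigma_{A\setminus\{i\}}=\Sigma_A-\frac{|A|}{|A|-1}(U_i-\bar U_A)(U_i-\bar U_A)^\top .
\]
By the matrix determinant lemma, the deletion multiplies $\det(\Sigma_A+n^{-2}I_d)$ by
\[
1-\frac{|A|}{|A|-1}h_i(A)\le1-\frac{30d}{|A|}\le\Big(\frac{|A|-1}{|A|}\Big)^{30d}.
\]
Multiply these bounds over all deletions from $S$ to the reported block $A$. As $\operatorname{tr}\Sigma_S\le nL^2$,
\[
n^{-2d}\le\det(\Sigma_A+n^{-2}I_d)\le(|A|/|S|)^{30d}(nL^2+n^{-2})^d .
\]
Thus each block takes at least the fraction $(1+n^3L^2)^{-1/30}$ of the remaining subjects. This gives the bound on the number of blocks.

Let $v_i=\gamma_0+\gamma^\top(U_i-\bar U_A)$ with $\gamma$ as in Step 3. Then $\|v\|_A^2=\gamma_0^2+\gamma^\top\Sigma_A\gamma/|A|$, and
\[
\{\gamma^\top(U_i-\bar U_A)\}^2\le h_i(A)\,\gamma^\top(\Sigma_A+n^{-2}I_d)\gamma\le60d\,\gamma^\top\Sigma_A\gamma/|A| .
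\]
The Cauchy--Schwarz inequality gives i). For ii), let $\gamma'$ be the projection of an arbitrary $\gamma$ on the deleted eigenspaces. Then $\sum_{i\in A}\{\gamma'^\top(U_i-\bar U_A)\}^2\le n^{-2}|\gamma|^2$. \qed

\section{Auxiliary lemmas}

\begin{lem}\label{Blem}
The value of (\ref{B}) is unchanged if the objective is replaced by its absolute value, and it bounds the objective for feasible vectors in any real Hilbert space. If $B_1$ denotes the maximum over scalars $u_k,v_k$, then $B_1\le B\le K^2B_1$. Moreover, if $\alpha'\le\alpha+\xi$ and $\beta'\le\beta+\xi$ entrywise, with $\xi\ge0$, then
\begin{equation}\label{perturb}
B(\alpha',\beta')\le C\big\{B(\alpha,\beta)+\xi\max_k(\alpha'_{k*}+\beta'_{k*})+\xi^2\big\}.
\end{equation}
\end{lem}

\begin{proof}
The first assertion holds because the sign of $u$ can be reversed and $2K$ vectors span at most $2K$ dimensions. Clearly $B_1\le B$. Given feasible vectors, define for each coordinate $r$
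\[
x_r=\max_{j\ne k}|u_{jr}-u_{kr}|/\alpha_{jk},\qquad y_r=\max_{j\ne k}|v_{jr}-v_{kr}|/\beta_{jk},
\]
with $0/0=0$. Coordinate $r$ contributes at most $x_ry_rB_1$ to the objective. Both $\sum_rx_r^2$ and $\sum_ry_r^2$ are at most the number of pairs, which is at most $K^2$. Hence $B\le K^2B_1$.

For (\ref{perturb}), take scalars $u',v'$ feasible for $(\alpha',\beta')$. Let $\bar\alpha_{jk}$ be the shortest path distance for the edge lengths $\alpha$, with $\bar\alpha_{kk}=0$. A shortest path needs at most $K$ edges, so $|u'_j-u'_k|\le\bar\alpha_{jk}+K\xi$. Therefore $t_k=\min_j(u'_j+\bar\alpha_{jk})$ satisfies
\[
|t_j-t_k|\le\alpha_{jk},\qquad u'_k-K\xi\le t_k\le u'_k .
\]
Thus $u_k=t_k-t_*$ is feasible for $\alpha$, and $|u_k-u'_k|\le K\xi$. Construct $v$ in the same way. Then (\ref{perturb}) follows from $B\le K^2B_1$ and
\[
u'_kv'_k-u_kv_k=(u'_k-u_k)v'_k+u'_k(v'_k-v_k)-(u'_k-u_k)(v'_k-v_k).\qedhere
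\]
\end{proof}

The next lemma shows that exponential tilting is Lipschitz in the log response probability modulo $V_A$. This is why the errors of different arms cancel.

\begin{lem}\label{tilt}
Let $A$ be a block. For each $\ell\in\R^A$ there is a unique $\lambda\in V_A$ such that $T(\ell)=e^{\ell+\lambda}$ satisfies $T(\ell)-1\perp V_A$. We have $T(0)=1$, $T(\ell+v)=T(\ell)$ for $v\in V_A$, and
\begin{align}
\|\log T(\ell)\|_\infty&\le6\zeta^2\|\ell\|_\infty,\label{sup}\\
\|T(\ell)-T(\ell')\|_A&\le\max\{\|T(\ell)\|_\infty,\|T(\ell')\|_\infty\}\,\dist_A(\ell-\ell',V_A).\label{lip}
\end{align}
\end{lem}

\begin{proof}
The function $\lambda\mapsto\ave(e^{\ell+\lambda}-\lambda)$ is strictly convex and coercive on $V_A$. Its first order condition is the stated orthogonality. Uniqueness gives the two identities.

Let $p=T(\ell)$ and $s=\ave|\log p|$. Since $1\in V_A$, we have $\ave p=1$, and so
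\[
\ave|p-1|=2\ave(1-p)_+\le2\min(s,1)\le4s/(1+s).
\]
Also $(e^x-1)x\ge x^2/(1+|x|)$ for all real $x$. By Jensen's inequality and $p-1\perp\lambda$,
\[
\frac{s^2}{1+s}\le\langle p-1,\log p\rangle_A=\langle p-1,\ell\rangle_A\le\frac{4s}{1+s}\|\ell\|_\infty .
\]
Thus $s\le4\|\ell\|_\infty$ and $\ave|\lambda|\le5\|\ell\|_\infty$. Theorem \ref{blocks} gives
$\|\lambda\|_\infty^2\le\zeta^2\|\lambda\|_A^2\le\zeta^2\|\lambda\|_\infty\ave|\lambda|$.
Hence $\|\lambda\|_\infty\le5\zeta^2\|\ell\|_\infty$, which proves (\ref{sup}).

Let $p'=T(\ell')$. As $p-p'\perp V_A$, for every $v\in V_A$ we have
\[
\frac{\|p-p'\|_A^2}{\max(\|p\|_\infty,\|p'\|_\infty)}\le\langle p-p',\log p-\log p'\rangle_A=\langle p-p',\ell-\ell'-v\rangle_A .
\]
The Cauchy--Schwarz inequality proves (\ref{lip}).
\end{proof}

On each block, define $p_k=T(\ell_k)$ and $w_k=p_k/\pi_k$. Let $m_k\in V_A$ be the least squares projection of $g_k$ with weights $p_k$, and put $Z_{ik}=D_{ik}w_{ik}(Y_i-m_{ik})$. Under (C1), inequality (\ref{sup}) bounds $p_k$ and $w_k$ above and below. It follows that $\|m_k\|_A\le C$, and with Theorem \ref{blocks} we obtain
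\begin{equation}\label{bdd}
C^{-1}\le p_k,w_k\le C,\qquad\|m_k\|_\infty\le C,\qquad\|g_k-m_k\|_A\le C\dist_A(g_k,V_A).
\end{equation}
Let $E_X$ denote expectation given all covariates.

\begin{lem}\label{expand}
Under (C1), for each block and arm,
\[
\sum_{i\in A}D_{ik}\hat w_{ik}Y_i=\sum_{i\in A}(m_{ik}+Z_{ik})+r_{Ak},\qquad E_Xr_{Ak}^4\le C .
\]
Given the covariates, problem (\ref{primal}) is infeasible with probability at most $C|A|^{-4}$.
\end{lem}

\begin{proof}
We omit the index $k$. Let $e_i$ be the vector of values at $i$ of an orthonormal basis of $V_A$. Then $\ave e_ie_i^\top=I$, and $|e_i|\le\zeta$ by Theorem \ref{blocks}. With the Frobenius norm for matrices, put
\[
\Delta=|\ave(D_i-\pi_i)w_ie_i|+|\ave(D_i-\pi_i)e_ie_i^\top| .
\]
The summands are bounded, and are independent and centered given the covariates. Hence $E_X\Delta^8\le C|A|^{-4}$.

Consider the convex function $F(\eta)=\ave\{D_iw_i\exp(\eta^\top e_i)-\eta^\top e_i\}$. Since $p-1\perp V_A$, its gradient at zero has norm at most $\Delta$. If $\Delta\le\kappa/2$, then $\ave D_ie_ie_i^\top\succeq(\kappa/2)I$, so the Hessian is at least $C^{-1}I$ on the unit ball. On that ball,
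\[
F(\eta)-F(0)\ge-\Delta|\eta|+C^{-1}|\eta|^2 .
\]
Thus there is a constant $\Delta_0>0$ such that, when $\Delta\le\Delta_0$, $F$ has a global minimizer with $|\hat\eta|\le\min(1,C\Delta)$. The weights $w_i\exp(\hat\eta^\top e_i)$ satisfy the constraints of (\ref{primal}), and their logarithm lies in $V_A$. These are the Lagrange conditions for that strictly convex problem, so these weights equal $\hat w_i$. By Markov's inequality, $\Delta>\Delta_0$ has conditional probability at most $C|A|^{-4}$.

On $\{\Delta\le\Delta_0\}$, the constraint for $v=m$ gives $r_A=\sum_iZ_i\{\exp(\hat\eta^\top e_i)-1\}$. Therefore
\begin{equation}\label{rem}
|r_A|\le C\Delta\Big|\sum_iZ_ie_i\Big|+C\Delta^2\sum_i|Z_i| .
\end{equation}
The normal equations for $m$ give
\[
\sum_iZ_ie_i=\sum_iD_iw_i(Y_i-g_i)e_i+\sum_i(D_i-\pi_i)w_i(g_i-m_i)e_i .
\]
Given the covariates and the $D_i$, the quantity $\Delta$ is fixed, the first sum has fourth moment at most $C|A|^2$, and $\sum_i|Z_i|$ has fourth moment at most $C|A|^4$. Given the covariates, the second sum has eighth moment at most $C|A|^4$. By the bound on $E_X\Delta^8$ and the Cauchy--Schwarz inequality, the right side of (\ref{rem}) has fourth moment at most $C$.

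In all cases the weights are nonnegative with sum at most $|A|$. Given the covariates and the $D_i$, Minkowski's inequality therefore bounds the fourth moment of $r_A$ by $C|A|^4$. So the event $\{\Delta>\Delta_0\}$ also contributes at most $C$.
\end{proof}

Now consider one group, with average $\mathbb P_n$ and the corresponding inner product $\langle\cdot,\cdot\rangle_n$, norm $\|\cdot\|_n$ and distance $\dist_n$. Let $\mathcal V\subset\R^n$ be the direct sum of the spaces $V_A$ over its blocks. Define
\[
\hat\alpha_{jk}=\dist_n(\ell_j-\ell_k,\mathcal V),\qquad\hat\beta_{jk}=\dist_n(g_j-g_k,\mathcal V),\qquad
\hat\varepsilon=\max_k(\hat\alpha_{k*}+\hat\beta_{k*})\le C .
\]

\begin{lem}\label{group}
Assume (C1), and let $\Lambda\ge1$ be a nonrandom almost sure upper bound for all $p_{ik}$. Then
\begin{align}
|E\hat\theta^{(1)}-\theta|&\le\Lambda B(a+L/n,\,b+L/n)+CN^{-3/5},\label{g1}\\
\|\hat\theta^{(1)}-\theta\|_4&\le C(n^{-1/2}+B_P),\label{g2}\\
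\|\hat\theta^{(1)}-\theta-\mathbb P_n\varphi\|_2&\le C(B_P+N^{-3/5}+n^{-1/2}\|\hat\varepsilon\|_8).\label{g3}
\end{align}
Moreover, $\|\hat\alpha_{jk}\|_2\le a_{jk}+L/n$ and $\|\hat\beta_{jk}\|_2\le b_{jk}+L/n$.
\end{lem}

\begin{proof}
On each block, $\ave m_k=\ave p_km_k=\ave p_kg_k$. Summing Lemma \ref{expand} over the blocks gives
\begin{equation}\label{dec}
\hat\theta^{(1)}-\theta=(\mathbb P_n\tau-\theta)+M+H+r,\qquad
M=\mathbb P_n\sum_kc_kZ_k,\qquad H=\sum_kc_k\langle p_k-1,g_k\rangle_n ,
\end{equation}
where $\|r\|_4\le CN^{-3/5}$ by (\ref{J}). On each block, $\sum_iE_XZ_{ik}=\sum_ip_{ik}(g_{ik}-m_{ik})=0$. Hence $E_XM=0$, and conditional independence gives $\|M\|_4\le Cn^{-1/2}$. Also $\|\mathbb P_n\tau-\theta\|_4\le Cn^{-1/2}$.

Let $u_k=p_k-1$, let $v_k$ be the projection of $g_k$ on $\mathcal V^\perp$, and let $u_*=v_*=0$. Since $u_k\perp\mathcal V$, Lemma \ref{tilt} applied to every block yields
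\begin{equation}\label{H}
H=\sum_kc_k\langle u_k,v_k\rangle_n,\qquad\|u_j-u_k\|_n\le\Lambda\hat\alpha_{jk},\qquad\|v_j-v_k\|_n=\hat\beta_{jk}.
\end{equation}

Let $f$ be the residual that attains $a_{jk}$. The optimal intercept is a mean, so $|f|\le C$. Theorem \ref{blocks}\,ii) gives $\hat\alpha_{jk}\le\|f\|_n+L/n$, and $E\|f\|_n^2=a_{jk}^2$. The same holds for $b_{jk}$, which proves the last assertion of the lemma. Now regard $u_k,v_k$ as elements of the Hilbert space of random vectors with inner product $E\langle\cdot,\cdot\rangle_n$. By (\ref{H}) and Lemma \ref{Blem},
\[
|EH|\le\Lambda B(a+L/n,\,b+L/n).
\]
This proves (\ref{g1}).

As $\var(f^2)\le C\|f\|^2$, Bernstein's inequality gives $P\{\|f\|_n>\|f\|+C(t/n)^{1/2}\}\le e^{-t}$ for all $t>0$. Hence $\hat\alpha\le a+\xi$ and $\hat\beta\le b+\xi$ for a random $\xi\ge0$ with $\|\xi\|_8\le Cn^{-1/2}$. By (\ref{bdd}), (\ref{H}) and (\ref{perturb}), $|H|\le C(B_P+\xi\hat\varepsilon+\xi^2)$. Thus
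\begin{equation}\label{H4}
\|H\|_4\le C(B_P+n^{-1/2}\|\hat\varepsilon\|_8+n^{-1}),
\end{equation}
and (\ref{g2}) follows from (\ref{dec}).

Finally, put $Z^\circ_{ik}=D_{ik}(Y_i-g_{ik})/\pi_{ik}$ and $M^\circ=\mathbb P_n\sum_kc_kZ^\circ_k$, so that $\mathbb P_n\varphi=\mathbb P_n\tau-\theta+M^\circ$. We have $E_X(M-M^\circ)=0$ and
\[
E_X(Z_{ik}-Z^\circ_{ik})^2\le C\{(p_{ik}-1)^2+(g_{ik}-m_{ik})^2\}.
\]
By conditional independence, (\ref{bdd}) and (\ref{H}), $E_X(M-M^\circ)^2\le C\hat\varepsilon^2/n$. Together with (\ref{dec}) and (\ref{H4}), this proves (\ref{g3}).
\end{proof}

\section{Proofs of Theorems \ref{risk} and \ref{clt}}

\begin{proof}[Proof of Theorem \ref{risk}]
The group estimators are independent and identically distributed. Use (\ref{g1}) with $\Lambda=C$. The entries of $a$ and $b$ are bounded, so (\ref{perturb}) gives $B(a+L/n,b+L/n)\le C(B_P+n^{-1})$. This proves the bias bound. By (\ref{g2}), $\var\hat\theta\le C(n^{-1}+B_P^2)/G$, and $nG\ge N/2$.
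\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $\nu^2=\var\hat\theta^{(1)}$. By (\ref{g2}), for large $N$ the fourth central moment of $\hat\theta^{(1)}$ is at most $Cn^{-2}$. The sample variance $G\hat s^2$ therefore satisfies
\begin{equation}\label{sv}
E(nG\hat s^2-n\nu^2)^2\le C/G .
\end{equation}

i) Choose $k$ with $c_k\ne0$. Each block $A$ has a respondent from arm $k$ with conditional probability at least $\kappa$, and its weights then sum to $|A|$. Hence $E\sum_iD_{ik}\hat w_{ik}\ge\kappa n$. Conditioning on the covariates and on all response indicators, (C2) gives
\[
\nu^2\ge\frac{\kappa c_k^2}{n^2}E\sum_iD_{ik}\hat w_{ik}^2\ge\frac{\kappa c_k^2}{n^3}\Big(E\sum_iD_{ik}\hat w_{ik}\Big)^2\ge\frac{\kappa^3c_k^2}{n}.
\]
The standardized group estimators thus have bounded fourth moments. By the Berry--Esseen theorem, $G^{1/2}(\hat\theta-E\hat\theta)/\nu$ is within $CG^{-1/2}$ of the standard normal law in Kolmogorov distance. Theorem \ref{risk} gives $G^{1/2}|E\hat\theta-\theta|/\nu\le C(\epsilon_N+N^{-1/10})$. By (\ref{sv}), $G\hat s^2/\nu^2\to1$ in probability, uniformly. The claim follows.

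ii) The space $\mathcal V$ contains every function that is constant on the strata. Hence
\[
\|\hat\varepsilon\|_2\le\sum_k\big\{\|\ell_k-E(\ell_k\mid\mathcal A_N)\|+\|g_k-E(g_k\mid\mathcal A_N)\|\big\}.
\]
The right side does not involve $U$, and it tends to zero by martingale convergence. Since $\hat\varepsilon$ is bounded, $\|\hat\varepsilon\|_8\to0$ as well. Let $\bar\varphi$ be the mean of $\varphi_i$ over the $nG$ subjects used. Splitting into squared bias and variance, Theorem \ref{risk} and (\ref{g3}) give
\[
E(\hat\theta-\theta-\bar\varphi)^2\le C\big(B_P^2+N^{-6/5}+N^{-1}\|\hat\varepsilon\|_8^2\big)=o(N^{-1}).
\]
Also $E(\bar\varphi-N^{-1}\sum_i\varphi_i)^2=\sigma_P^2\{(nG)^{-1}-N^{-1}\}=o(N^{-1})$. Finally, (\ref{g3}) implies $n\nu^2\to\sigma_P^2$, and (\ref{sv}) then gives $N\hat s^2\to\sigma_P^2$ in probability.
\end{proof}

\section{Proofs of Theorems \ref{mr}, \ref{minimax} and \ref{two}}

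Under (C1), $|\theta|\le L\sum_k|c_k|$. In lower bounds we may therefore assume that estimators are truncated to this range.

\begin{lem}\label{mix}
Let $P$ be an interior law, except that its conditional variances $s_k^2(X)=\var(Y\mid X,D_k=1)$ need only be at least $3\kappa/2$. There is a constant $\varepsilon_0>0$, depending only on $K,\kappa,L$, with the following property. Let $u_k,v_k\in\R^{2K}$ have norms at most $\varepsilon\le\varepsilon_0$, with $u_*=v_*=0$. Then there is a family $\mathcal F$ of trial laws such that every truncated estimator satisfies
\begin{equation}\label{low}
\sup_{P'\in\mathcal F}E_{P'}\{\tilde\theta-\theta(P')\}^2\ge E_P\{\tilde\theta-\theta(P)\}^2+\Big(\sum_kc_ku_k^\top v_k\Big)^2 .
\end{equation}
Each $P'\in\mathcal F$ satisfies (C1), (C2) and $|\log(dP'/dP)|\le C\varepsilon$, and has the same law of $(X,W)$ as $P$. Its nuisance functions are
\begin{equation}\label{nuis}
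\pi'_k=\pi_k(1+u_k^\top z),\qquad g'_k=g_k+\iota(v_k^\top z-u_k^\top v_k),
\end{equation}
for a sign $\iota$ and a function $z$ such that $z(X)$ is uniform on $\{-1,1\}^{2K}$. In particular,
\begin{equation}\label{errs}
a_{jk}(P')\le a_{jk}(P)+(1+C\varepsilon)|u_j-u_k|,\qquad b_{jk}(P')\le b_{jk}(P)+|v_j-v_k| .
\end{equation}
\end{lem}

\begin{proof}
For any such $\iota$ and $z$, define
\[
\frac{dP'}{dP}=
\begin{cases}
(1+u_k^\top z)\{1+\iota(v_k^\top z-u_k^\top v_k)(Y-g_k)/s_k^2\},&W=k,\ R=1,\\[2pt]
1-\pi_ku_k^\top z/(\delta_k-\pi_k),&W=k,\ R=0,
\end{cases}
\]
and let $\mathcal F$ consist of all these laws. The ratio is $1+O(\varepsilon)$ and has conditional mean one given $(X,W)$. For small $\varepsilon_0$ it defines a trial law that satisfies (C1) and (C2). It is compatible with MAR, since the missing outcomes can be given the same conditional law as the observed ones. Integration gives (\ref{nuis}), and so $\theta(P')=\theta(P)-\iota\sum_kc_ku_k^\top v_k$. The bounds (\ref{errs}) follow from $E(zz^\top)=I$, the mean value theorem for the logarithm, and the free intercept in $\operatorname{err}$.

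As $X$ has no atoms, we can divide $\R^l$ into $J'$ cells of equal probability, and each cell into $4^K$ parts of equal probability labeled by $\{-1,1\}^{2K}$. Draw an independent uniform sign vector for each cell. Let $z(x)$ be the coordinatewise product of the label of $x$ and the sign vector of its cell. For every draw, $z(X)$ is uniform. For every fixed $x$, $z(x)$ is uniform over the draws.

For uniform $z$, we have $Ez=0$ and $E\{(1+u_k^\top z)(v_k^\top z-u_k^\top v_k)\}=0$. The average of $dP'/dP$ over the draws is therefore one at every observation. Consequently, the averaged likelihood ratio of the whole sample equals one whenever $X_1,\ldots,X_N$ lie in different cells. This event has probability at least $1-N^2/J'$. Since the loss is bounded, the risk averaged over the draws is at least
\[
E_P\Big\{\tilde\theta-\theta(P)+\iota\sum_kc_ku_k^\top v_k\Big\}^2-CN^2/J' .
\]
Average over $\iota=\pm1$ and let $J'\to\infty$ to obtain (\ref{low}).
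\end{proof}

\begin{proof}[Proof of Theorem \ref{mr}]
i) Let $P$ follow an admissible pattern, and condition on the pilot sample. A correct linear model gives error zero on its edge. A correct smooth model satisfies
\[
|f(x;\gamma^\circ)-f(x;\hat\gamma)-(\gamma^\circ-\hat\gamma)^\top\partial_\gamma f(x;\hat\gamma)|\le C|\hat\gamma-\gamma^\circ|^2 .
\]
By (C3), the errors on all edges of the pattern are at most some $\xi=o_P(N^{-1/2})$, uniformly over $\mathcal P$. All other errors are at most $C$.

Let $\alpha^\circ$ equal zero on $\mathcal E_\pi$ and $C$ elsewhere, and define $\beta^\circ$ from $\mathcal E_g$ in the same way. Feasible $u_k$ are constant on the components of $\mathcal E_\pi$ and vanish on the component of $*$. The same holds for $v_k$ and $\mathcal E_g$. The objective in (\ref{B}) is then
\[
\sum_{I,I'}u_I^\top v_{I'}\sum_{k\in I\cap I'}c_k ,
\]
where $I$ and $I'$ range over the components not containing $*$. It vanishes by (\ref{adm}), so $B(\alpha^\circ,\beta^\circ)=0$. By (\ref{perturb}), $B_P\le C(\xi+\xi^2)$. Hence there is a sequence $\epsilon_N\to0$ such that $B_P\le\epsilon_NN^{-1/2}$ with probability tending to one, uniformly over $\mathcal P$. On this event, apply Theorems \ref{risk} and \ref{clt} to the remaining subjects. The pilot sample has size $o(N)$, so including it changes the average of the $\varphi_i$ by $o_P(N^{-1/2})$.

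ii) Let the components $I,I'$ violate (\ref{adm}), and let $e$ be a unit vector. Apply Lemma \ref{mix} at the interior law with
\[
u_k=\varepsilon_01\{k\in I\}e,\qquad v_k=\varepsilon_01\{k\in I'\}e .
\]
On an edge of $\mathcal E_\pi$ we have $u_j=u_k$, so $\ell_j-\ell_k$ is unchanged by (\ref{nuis}). On an edge $\{k,*\}$ of $\mathcal E_g$ we have $v_k=0$, so $g_k$ is unchanged. On any other edge of $\mathcal E_g$ we have $v_j=v_k$. Then $g_j-g_k$ changes by a constant, which the intercept of the linear model absorbs. Thus all laws in $\mathcal F$ follow the pattern, with the same parameters in the correct smooth models on its edges. By (\ref{low}), the maximal risk is at least $\varepsilon_0^4(\sum_{k\in I\cap I'}c_k)^2>0$ for every $N$. A uniformly consistent estimator, once truncated, would have maximal risk tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
i) The upper bound follows from Theorem \ref{risk} and the monotonicity of $B$. For the lower bound, let $Q$ have an atomless $X$, $\pi_k=2\kappa$, and an independent outcome uniform on $\{-1,1\}$. This law is interior, and $a=b=0$ for every dictionary. Take maximizers in (\ref{B}), which have norms at most one, and multiply them by $\varepsilon_0$. We may assume $(1+C\varepsilon_0)\varepsilon_0\le1$. Then (\ref{errs}) gives $\mathcal F\subset\mathcal M(\alpha,\beta)$, and (\ref{low}) bounds the minimax risk below by $\varepsilon_0^4B(\alpha,\beta)^2$.

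Next choose $k$ with $c_k\ne0$, and let $dQ'/dQ=1+tD_kY$ with $t=N^{-1/2}/2$. This only shifts $g_k$ by $t$. Hence $Q'\in\mathcal M(\alpha,\beta)$ and $\theta(Q')-\theta(Q)=c_kt$. The $\chi^2$ divergence between the two laws of the sample is at most $(1+t^2)^N-1\le e^{1/4}-1$. Le Cam's two-point bound gives a risk of at least $1/(CN)$. The two lower bounds together prove i).

ii) Write $B=B(\alpha,\beta)$. We first bound the risk of $\hat\theta$; all limits are uniform over $P\in\mathcal M_N$. Under $P$, the function $\ell_k$ differs by at most $2\rho_N$ from its value under $Q$, which equals some $\gamma_0+\gamma^\top U$ with $|\gamma|\le L$ almost surely. By Theorem \ref{blocks}\,ii) and Lemma \ref{tilt}, we may take
\[
\Lambda=\exp\{6\zeta^2(2\rho_N+L/n)\}\to1 .
\]
Every entry of $\alpha$ and $\beta$ is of larger order than $1/n$, and $B$ is monotone and homogeneous in each argument. So (\ref{g1}) gives
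\[
|E\hat\theta-\theta|\le\{1+o(1)\}B+o(N^{-1/2}).
\]
By the last assertion of Lemma \ref{group} and boundedness, $\|\hat\varepsilon\|_8\to0$. Also $\sigma_P\to\sigma_Q>0$, because $Y$ is bounded and $dP/dQ\to1$ uniformly. Since $G\to\infty$, (\ref{g3}) gives
\[
(\var\hat\theta)^{1/2}\le\sigma_QN^{-1/2}+o(B+N^{-1/2}).
\]
Squaring and adding these two bounds proves the upper bound.

For the lower bound, choose $t_N$ with $N^{1/2}t_N\to\infty$ and $t_N=o(\min_{j\ne k}\beta_{jk})$. For $|t|\le t_N$, let $dP_t/dQ=1+t\varphi$, where $\varphi,\tau,\theta,g_k,s_k$ are evaluated at $Q$. Since $E_Q(\varphi\mid X,W,R)=\tau-\theta$, the conditional law of $(W,R)$ given $X$ is unchanged. The law of $X$ is multiplied by $1+t(\tau-\theta)$, and the regression in arm $k$ becomes
\[
g_k+\frac{tc_ks_k^2}{\pi_k\{1+t(\tau-\theta)\}} .
\]
Hence $a(P_t)=0$, $b(P_t)\le Ct_N$ and $\theta(P_t)=\theta+t\sigma_Q^2$. For large $N$, Lemma \ref{mix} applies at each $P_t$. Use maximizers of (\ref{B}) multiplied by a factor $1-o(1)$. By (\ref{errs}) and the bound on $\log(dP'/dP_t)$, this factor can be chosen, independently of $t$, so that $\mathcal F\subset\mathcal M_N$. Then (\ref{low}) gives, for all $|t|\le t_N$,
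\begin{equation}\label{last}
\sup_{P\in\mathcal M_N}E_P\{\tilde\theta-\theta(P)\}^2\ge E_{P_t}\{\tilde\theta-\theta(P_t)\}^2+\{1-o(1)\}B^2 .
\end{equation}

We finish with the van Trees inequality \cite{gl}. In a smooth one-parameter model with information at most $\mathcal I$ per observation, take a smooth prior density that vanishes at the endpoints and has Fisher information $\mathcal I_0$. The inequality states that the Bayes mean squared error for the parameter is at least $(N\mathcal I+\mathcal I_0)^{-1}$. Here the information is $E_Q\{\varphi^2/(1+t\varphi)\}\le(1+Ct_N)\sigma_Q^2$, and a squared cosine prior on $[-t_N,t_N]$ has $\mathcal I_0\le C/t_N^2=o(N)$. The prior average of the first term on the right of (\ref{last}) is therefore at least $\{1-o(1)\}\sigma_Q^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
The first inequality follows by applying the Cauchy--Schwarz inequality to each side of
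\[
u_1^\top v_1-u_0^\top v_0=(u_1-u_0)^\top v_1+u_0^\top(v_1-v_0).
\]
For the second we exhibit feasible scalars. By the triangle inequality, $(v_1,v_0)=(\beta_{1*},\beta_{0*})$ is feasible.

Suppose that $\alpha_{10}>\alpha_{\max}/2$. For either arm $k$, take $u_k=\alpha_{k*}/2$ and zero in the other arm. This gives $\alpha_{k*}\beta_{k*}\le2B$, so the first term in the minimum is at most $4B$.

Suppose instead that $\alpha_{10}\le\alpha_{\max}/2$. Then both $\alpha_{k*}$ are at least $\alpha_{\max}/2$. Taking $u_k=\alpha_{10}$ in an arm with $\beta_{k*}=\beta_{\max}$, and zero in the other, gives $\alpha_{10}\beta_{\max}\le B$. Taking $u_1=u_0=\alpha_{\max}/2$ and $(v_1,v_0)=(\beta_{10}-\beta_{0*},-\beta_{0*})$ gives $\alpha_{\max}\beta_{10}\le2B$. The second term in the minimum is thus at most $3B$.
\end{proof}

\end{document}
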